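# Bit Error Rate is Convex at Less Than Half the Known SNR Threshold in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract— The bit error rate of maximum-likelihood detection in the AWGN channel is known to be convex in the SNR $\gamma$ when $\gamma d_{\min}^2\ge n+\sqrt{2n}$, where $n$ is the dimension and $2d_{\min}$ is the minimum distance of the constellation. We lower this threshold in every dimension, with no added assumption on the constellation, bit mapping or symbol probabilities. It can be replaced by $\frac12(n+\sqrt{2n})+2\ln n$ for all $n$, and by $0.437n$ for all sufficiently large $n$. No threshold of the same generality lies below $c_0(n-2)$, where $c_0=0.3232\ldots$, and $c_0$ is the exact asymptotic constant if the classical lower bound on the rate of spherical codes is tight. The asymptotic bounds also hold for convexity in the noise power.**

## I. INTRODUCTION

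Power allocation, precoding and jamming problems often have an error rate as their objective. They can be solved globally on any range of SNR where that error rate is convex. Closed-form expressions are rarely available for coded systems, so one needs a convexity range that is as wide as possible and can be read off from simple parameters of the code.

Binary signaling was treated by Azizoglu [5], and log-concavity of the error rate of grid constellations by Conti et al. [6]. For arbitrary constellations and bit mappings, Loyka, Kostina and Gagnon [1][2] proved that the bit error rate (BER) is convex when $\gamma d_{\min}^2\ge n+\sqrt{2n}$. Their later papers [3][4] keep this threshold for the BER, and [4] lowers it to $n-2$ for the symbol error rate (SER). We know of no better general threshold in the literature.

The proof in [1] uses only the fact that a wrong decision region is far from the transmitted point. That region is also a Voronoi cell of a sphere packing, so it cannot be concentrated near its closest point. We use this to bound from below the mean noise energy conditioned on a given error. The threshold then drops in every dimension: from $2.41$ to the optimal value $0.626\ldots$ on the line, from $4$ to $2.2$ in the plane, and to $0.437n$ for large $n$, a gain of about 3.6 dB. None of the bounds depends on the number of constellation points. A construction with unequal symbol probabilities shows that the constant $0.437$ is within 1.32 dB of the best possible.

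Several tools are borrowed. They are Rogers' dissection of a Voronoi cell [7], which we carry out from a point outside the cell, the Kabatiansky–Levenshtein bound [8], Prékopa's theorem [11], and union and volume bounds in the manner of Poltyrev [12]. In Hamming space, the related question of how much random noise a given minimum distance can withstand is studied in [14] and the work cited there.

## II. SYSTEM MODEL

We use the model of [1]. One of $M$ distinct points $\mathbf s_1,\dots,\mathbf s_M\in\mathbb R^n$ is sent, with arbitrary probabilities $\pi_i$, and noise $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$ is added. The SNR is $\gamma=1/\sigma_0^2$ and the noise power is $P_N=\sigma_0^2$. The maximum-likelihood (ML) detector outputs the nearest constellation point. Put

$$d_{\min}=\tfrac12\min_{i\ne j}|\mathbf s_i-\mathbf s_j|,\qquad t=\gamma d_{\min}^2 .$$

Rescaling signal and noise together leaves $t$ unchanged, so no power normalization is needed.

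Fix $i\neq j$, place the origin at $\mathbf s_i$, and let $\Omega_j$ be the decision region of $\mathbf s_j$. The pairwise probability of error (PEP) is $P_{ij}=\Pr\{\boldsymbol\xi\in\Omega_j\}$. If $h_{ij}$ denotes the Hamming distance between the labels of $\mathbf s_i$ and $\mathbf s_j$, then

$$\mathrm{BER}=\sum_i\sum_{j\ne i}\frac{h_{ij}}{\log_2M}\,\pi_iP_{ij},\qquad \mathrm{SER}=\sum_i\sum_{j\ne i}\pi_iP_{ij}. \tag{1}$$

The region $\Omega_j$ is convex and contains the ball of radius $d_{\min}$ about $\mathbf s_j$. Every $\mathbf x\in\Omega_j$ satisfies

$$|\mathbf x-\mathbf s_j|\le|\mathbf x|,\qquad \mathbf s_j^T\mathbf x\ge\tfrac12|\mathbf s_j|^2,\qquad |\mathbf x|\ge d_{\min}. \tag{2}$$

Let $\mathbf X$ be the noise conditioned on $\boldsymbol\xi\in\Omega_j$, and let $S=\gamma|\mathbf X|^2$. Differentiating the Gaussian density twice, as in [1], gives

$$\frac{d^2P_{ij}}{d\gamma^2}=\frac{P_{ij}}{4\gamma^2}\,E\big[(S-n)^2-2n\big], \tag{3}$$

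$$\frac{d^2P_{ij}}{dP_N^2}=\frac{P_{ij}}{4P_N^2}\,E\big[(S-n-2)^2-2(n+2)\big]. \tag{4}$$

We write $x_+=\max(x,0)$, and $V_n$ for the volume of the unit ball in $\mathbb R^n$.

## III. KNOWN BOUNDS ON ERROR RATES AND SPHERICAL CODES

The thresholds to be improved are the following.

**Theorem 1 (Theorem 4 in [1], Theorem 2 in [4]):** Under ML detection, the BER is convex in $\gamma$ for $t\ge n+\sqrt{2n}$, and the SER is convex in $\gamma$ for $t\ge n-2$.

We also need some facts about packings. Suppose that $k+1$ points $\mathbf p_l$ with mutual distances at least $2d$ lie within distance $r$ of a point $\mathbf x$. From $\sum_{l<l'}|\mathbf p_l-\mathbf p_{l'}|^2\le(k+1)\sum_l|\mathbf p_l-\mathbf x|^2$ one obtains Blichfeldt's inequality,

$$r^2\ge\frac{2k}{k+1}\,d^2. \tag{5}$$

Let $M_n(B)$ be the largest number of points with mutual distances at least 2 in a ball of radius $\sqrt B$ in $\mathbb R^n$, and put $R(B)=\limsup_n\frac1n\ln M_n(B)$. For fixed $\lambda>1$, a ball of radius $\lambda$ can be covered by $O(n^{5/2}\lambda^n)$ unit balls [10]. Hence

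$$0\le R(B')-R(B)\le\tfrac12\ln(B'/B),\qquad 0<B\le B'. \tag{6}$$

By (5) and (6), $R$ is continuous and vanishes on $[0,2]$.

For $B>2$, lifting the ball to a hemisphere in $\mathbb R^{n+1}$ shows that $R(B)$ is the best rate of spherical codes with minimum angle $\arccos(1-2/B)$. The Chabauty–Shannon–Wyner lower bound (see [13]) and the Kabatiansky–Levenshtein upper bound ([8], or (2.6) in [9]) read

$$\tfrac12\ln\frac{B^2}{4(B-1)}\le R(B)\le(1+q)\ln(1+q)-q\ln q,\qquad q=\frac{B}{4\sqrt{B-1}}-\frac12. \tag{7}$$

## IV. CONVEXITY OF PAIRWISE PROBABILITY OF ERROR

By (3) and Jensen's inequality, the PEP is convex wherever $ES\ge n+\sqrt{2n}$. The bound $S\ge t$ from (2) recovers the threshold of [1]. To state stronger bounds, define

$$F(N)=\sum_{r\ge1}\frac{2}{r(r+1)}\Big(1-\frac{r-1}{N}\Big)_+^2,\qquad N>0,$$

which is nondecreasing and tends to 2. For $0\le\rho<\sqrt2$ and $1\le a<\sqrt2$, define

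$$\beta(B)=\sqrt{B\big(1-e^{-2R(B)}\big)},\qquad U(\rho)=\inf_{B>2}\frac{B-\rho^2}{2\beta(B)}, \tag{8}$$

$$\nu(a)=\min\Big\{\tfrac14\big(a^{2/3}+U(a)^{2/3}\big)^3,\ \inf_{1\le\rho\le a}\big(\rho^2+U(\rho)^2\big)\Big\}. \tag{9}$$

Since $0<\beta(B)\le\sqrt B$ for $B>2$, the quantity $U(\rho)$ is positive and finite.

**Theorem 2:** The following hold for every constellation and every pair $i\ne j$.

a) $ES\ge t+4t/(2t+n+1)$.

b) If $t>\kappa>0$ and $tF(t-\kappa)\ge n+\kappa$, then $ES\ge n+\kappa$.

c) Let $1\le a<\sqrt2$, $c>1/\nu(a)$ and $0<\kappa_n=o(n)$. There is an $n_0$, independent of the constellation, such that $ES\ge n+\kappa_n$ whenever $n\ge n_0$ and $t\ge cn$.

**Proof:** See Appendix.

We evaluate $\nu$ at both ends of (7). Let $B_0=4.1331\ldots$ be the real root of $2B^3-9B^2+4B-4$, and put

$$a_0=\sqrt{\frac{B_0(6-B_0)}{B_0+2}},\qquad U_0=\frac{B_0^{3/2}}{B_0+2},\qquad c_0=\frac{4}{\big(a_0^{2/3}+U_0^{2/3}\big)^3}=0.3232\ldots \tag{10}$$

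**Lemma 1:**

a) $\nu(\sqrt{1.145})\ge2.29$.

b) If the lower bound in (7) is an equality for all $B>2$, then $\nu(a_0)=1/c_0$.

**Proof:** See Appendix.

**Theorem 3:** Every PEP of every constellation is convex in $\gamma$ in each of the following regions.

a) For any $n$,
$$t\ge\tau_n:=\tfrac12\big(n+\sqrt{2n}\big)+2\ln n .$$

b) For $n=1$, $t\ge t_1$, where $t_1=0.626\ldots$ is the positive root of $(1+t)e^{4t}=3(1+9t)$. For $n=2$, $t\ge2.2$.

c) For $n$ larger than an absolute constant, $t\ge0.437n$.

**Proof:** See Appendix.

These conditions involve the minimum distance of the whole constellation, as does the BER theorem of [1]. The PEP theorem of [1] needs only the distance from $\mathbf s_i$ to its nearest neighbor.

## V. CONVEXITY OF THE BER AND ITS OPTIMAL THRESHOLD

The main result now follows.

**Theorem 4:** For any constellation or code under ML detection, any bit mapping and any symbol probabilities, the BER and the SER are convex functions of the SNR for

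$$\gamma\ge\frac{\frac12(n+\sqrt{2n})+2\ln n}{d_{\min}^2}. \tag{11}$$

The numerator can be replaced by $t_1$ if $n=1$, by $2.2$ if $n=2$, and by $0.437n$ if $n$ exceeds an absolute constant.

**Proof:** The coefficients in (1) are nonnegative and do not depend on $\gamma$, so Theorem 3 applies term by term. Q.E.D.

The bound (11) improves on [1] in every dimension, because $2\ln n<\frac12(n+\sqrt{2n})$. This is immediate for $n\le2$ and follows from $\ln n\le2\sqrt n/e$ for $n\ge3$. For example, the threshold falls from $75.3$ to $46.0$ at $n=64$, and from $1069.3$ to $548.5$ at $n=1024$. We have not computed the dimension from which $0.437n$ applies.

For $n\ge24$, (11) also improves the SER threshold $n-2$. The sharpness of that threshold was shown in [4] with spherical decision regions, which are not Voronoi cells.

To see how much room is left, let $T_n$ be the smallest number such that the BER is convex for $t\ge T_n$, for all constellations in $\mathbb R^n$, all bit mappings and all symbol probabilities. Let $T_n^{\rm eq}\le T_n$ be the same quantity for equiprobable symbols, and let $\Delta_n$ be the greatest density of a sphere packing in $\mathbb R^n$.

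**Theorem 5:**

a) $T_1=t_1$, and $T_n\ge c_0(n-2)$ for all $n\ge3$. Consequently
$$0.3232\le\liminf_{n\to\infty}\frac{T_n}{n}\le\limsup_{n\to\infty}\frac{T_n}{n}\le0.437 .$$

b) If the lower bound in (7) is an equality for all $B>2$, then $T_n/n\to c_0$.

c) $T_n^{\rm eq}\ge(1-o(1))\,n\Delta_n^{2/n}\ge(\frac14-o(1))\,n$.

**Proof:** See Appendix.

The hypothesis of part (b) is an open problem, and we do not determine the asymptotic constant without it. Any improvement of the upper bound in (7), such as those discussed in [15], can be inserted into (8).

Part (c) limits what present packing bounds can give. The Cohn–Elkies bound yields $\limsup\Delta_n^{2/n}\le e/2\pi=0.4326\ldots$, and its improvement in [16] leaves these digits unchanged. A proof of Theorem 4 with $0.432$ in place of $0.437$, even for equiprobable symbols only, would improve both of these packing bounds exponentially.

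## VI. CONVEXITY OF THE PEP AND BER IN NOISE POWER

For a jammer the variable of interest is $P_N$ [5]. The threshold obtained for it in [1] is $t\ge n+2+\sqrt{2n+4}$, and Theorem 2 lowers this one as well.

**Theorem 6:** Let $\kappa=2+\sqrt{2n+4}$. Every PEP, and hence the BER, is convex in $P_N$ in each of the following regions:

- $t\ge n+1+\sqrt{2n+4}$;
- $t>\kappa$ and $tF(t-\kappa)\ge n+\kappa$;
- $t\ge0.437n$, provided that $n$ exceeds an absolute constant.

For $n\ge2$, no threshold below $c_0(n+2)$ is valid for all constellations, bit mappings and symbol probabilities.

**Proof:** See Appendix.

## VIII. APPENDIX

Throughout, $\Omega=\Omega_j$, $\mathbf s=\mathbf s_j$, $P=P_{ij}$ and $d=d_{\min}$.

**Proof of Theorem 2(a):** Scale so that $\gamma=1$ and $d=\sqrt t$, and take the first axis along $\mathbf s$. Then $\Omega$ contains the point $(b,\mathbf 0)$, where $b=|\mathbf s|+d\ge3d$.

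Let $\Omega(x)\subset\mathbb R^{n-1}$ be the section of $\Omega$ at first coordinate $x$, and let $G(x)$ be its standard Gaussian measure. By (2), $G(x)=0$ for $x<d$. For $d\le x<x'<3d$, convexity gives

$$\Omega(x')\supset\lambda\,\Omega(x),\qquad\lambda=\frac{b-x'}{b-x}\ge\frac{3d-x'}{3d-x}.$$

Since $\lambda\le1$, a change of variables gives $G(x')\ge\lambda^{n-1}G(x)$. Thus $G(x)/(3d-x)^{n-1}$ is nondecreasing on $[d,3d)$.

Let $W$ have density proportional to $(3d-x)^{n-1}e^{-x^2/2}$ on $[d,3d]$. The first coordinate $X_1$ has density proportional to $G(x)e^{-x^2/2}$. Its density minus that of $W$ therefore changes sign at most once, from negative to positive. Hence

$$X_1\ \text{stochastically dominates}\ W. \tag{12}$$

Integrating the derivative of $(x-d)(3d-x)^ne^{-x^2/2}$ over $[d,3d]$ gives

$$2d=E\big[(W-d)\big(n+1+W(3d-W)\big)\big].$$

Now $W(3d-W)\le d(W+d)$ and $1\le(W+d)/(2d)$. It follows that $4t\le(n+1+2t)(EW^2-t)$. The claim follows from $ES\ge EX_1^2\ge EW^2$. Q.E.D.

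**Proof of Theorem 2(b):** Again let $\gamma=1$. We may assume that $\Omega$ is bounded. Otherwise, add distant constellation points that make it bounded without changing $d$, and let them recede to infinity; $ES$ converges by dominated convergence.

(i) *Dissection.* Consider a chain of faces $\Phi_1\supset\dots\supset\Phi_n$ of $\Omega$, where $\Phi_k$ has codimension $k$. Let $\mathbf c_k$ be the point of $\Phi_k$ nearest to the origin, and let $\mathbf c_{n+1}=\mathbf s$. A polytope is tiled by the pyramids that join any one of its points to its facets. By induction on the dimension, the nondegenerate simplices $\mathrm{conv}(\mathbf c_1,\dots,\mathbf c_{n+1})$ tile $\Omega$.

The point $\mathbf c_k$, $k\le n$, is equidistant from $\mathbf s$ and at least $k$ other constellation points. By (2) the common distance is at most $|\mathbf c_k|$, so (5) gives $|\mathbf c_k|^2\ge2kt/(k+1)$. For $k\le l\le n$ we have $\mathbf c_l\in\Phi_k$, so the nearest-point property gives $\mathbf c_k^T\mathbf c_l\ge|\mathbf c_k|^2$. Also $\mathbf s^T\mathbf c_k\ge2t$ for all $k$, by (2). Hence

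$$\mathbf c_k^T\mathbf c_l\ge\frac{2kt}{k+1}=t\sum_{r=1}^k\frac2{r(r+1)},\qquad1\le k\le l\le n+1. \tag{13}$$

(ii) *One simplex.* Let $\mathbf Z$ be the noise conditioned on one of these simplices, and let $\mathbf m=E\mathbf Z$. It suffices to prove $E|\mathbf Z|^2\ge n+\kappa$. Suppose this fails.

Let $Y_k$ be the barycentric coordinate of $\mathbf Z$ at the vertex $\mathbf c_k$, with density $f_k$ and mean $y_k$. Apply the divergence theorem to the field $(\mathbf x-\mathbf c_k)e^{-|\mathbf x|^2/2}$. It is tangent to every facet except the one opposite $\mathbf c_k$. On that facet the normal component of $\mathbf x-\mathbf c_k$ is the height of the simplex. This gives

$$f_k(0+)=n-E|\mathbf Z|^2+\mathbf c_k^T\mathbf m>t-\kappa=:N,$$

where we used $\mathbf c_k^T\mathbf m\ge t$, a consequence of (13).

Marginals of log-concave functions are log-concave [11]. So $f_k$ is log-concave and has a nondecreasing hazard rate. Therefore $\Pr\{Y_k>y\}\le e^{-Ny}$ and $y_k\le1/N$. As the $y_k$ sum to 1, we obtain $N\le n+1$ and $\sum_{k\ge r}y_k\ge(1-(r-1)/N)_+$. Since $\mathbf m=\sum_k y_k\mathbf c_k$, (13) yields

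$$E|\mathbf Z|^2\ge|\mathbf m|^2\ge t\sum_{r=1}^{n+1}\frac2{r(r+1)}\Big(\sum_{k\ge r}y_k\Big)^2\ge tF(N)\ge n+\kappa,$$

a contradiction. Q.E.D.

Part (c) rests on the following lower bound for the largest value of the PEP.

**Lemma 2:** Let $d=1$, fix $0\le\rho<\sqrt2$ and $w>0$, and put $U=U(\rho)$. If $\Omega$ contains a point $\mathbf p$ with $|\mathbf p-\mathbf s|\le\rho$ and $|\mathbf p|\le w$, then

$$\sup_{\gamma>0}P(\gamma)^{2/n}\ge\frac{U^2}{w^2+U^2}-o(1)\qquad(n\to\infty),$$

where the $o(1)$ term depends only on $n$, $\rho$ and $w$.

**Proof:** Write $\mathbf p-\mathbf s=\rho'\mathbf e$ with $|\mathbf e|=1$ and $0\le\rho'\le\rho$. Fix a small $\varepsilon>0$. Let $\boldsymbol\theta$ be uniform on the unit sphere of $\mathbf e^\perp$, and put

$$\mathbf y(\boldsymbol\theta)=\mathbf s+(1-\varepsilon)(\rho'\mathbf e+U\boldsymbol\theta).$$

(i) We show that $\Pr\{\mathbf y\notin\Omega\}\to0$, uniformly in the constellation and in $\mathbf p$. Write any other constellation point as $\mathbf s+z\mathbf e+\mathbf v$, with $\mathbf v\perp\mathbf e$ and $B=|\mathbf v|^2$. Then $z^2+B\ge4$. If $\mathbf y$ is strictly closer to this point than to $\mathbf s$, then $z^2+B\le C:=4(\rho^2+U^2)$ and

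$$2U\mathbf v^T\boldsymbol\theta>(z^2+B-2z\rho')+4\varepsilon .$$

The bracket is nonnegative because $\mathbf p\in\Omega$, and it is at least $B-\rho^2$. By (8), and since $\beta=0$ on $[0,2]$, it is at least $2U\beta(B)$. So the event requires $\mathbf v^T\boldsymbol\theta>\beta(B)+2\varepsilon/U$.

A coordinate of a uniform unit vector in $\mathbb R^{n-1}$ exceeds $x\ge0$ with probability at most $(1-x^2)_+^{(n-2)/2}$. The event therefore has probability at most

$$\big(e^{-2R(B)}-\eta\big)_+^{(n-2)/2},\qquad\eta=\frac{4\varepsilon^2}{U^2C}.$$

Sort the points with $z^2+B\le C$ into classes by cutting the ranges of $z$ and $B$ into intervals of length $\delta$. The number of classes does not depend on $n$. A class with $B\in[B_1,B_1+\delta]$ lies in a ball of squared radius $B_2=B_1+\delta+\delta^2$, so it has at most $e^{nR(B_2)+o(n)}$ members.

By uniform continuity, choose $\delta$ so that $e^{-2R(B)}\le e^{-2R(B_2)}+\eta/2$ throughout every class. Each class then contributes at most $e^{o(n)}(1-\eta/2)^{(n-2)/2}$ to the union bound, which proves (i).

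(ii) For large $n$, the set of $\boldsymbol\theta$ with $\mathbf y(\boldsymbol\theta)\in\Omega$ and $\mathbf p^T\boldsymbol\theta\le0$ thus has probability at least $1/3$. The convex set $\Omega$ also contains $\mathbf s$, $\mathbf p$ and $\mathbf s+\mathbf e$. For these $\boldsymbol\theta$ it therefore contains all the points

$$\mathbf s+(1-\varepsilon)^2(\rho'\mathbf e+r\boldsymbol\theta)+u\mathbf e,\qquad0\le r\le U,\quad0\le u\le\varepsilon .$$

They fill a volume of at least $\frac\varepsilon3V_{n-1}\big((1-\varepsilon)^2U\big)^{n-1}$. Each is within $\varepsilon(\sqrt C+1)$ of $\mathbf p+r\boldsymbol\theta$, so its norm is at most $r_*=\sqrt{w^2+U^2}+\varepsilon(\sqrt C+1)$.

At $\gamma=n/r_*^2$, the noise density at these points is at least $(n/(2\pi er_*^2))^{n/2}$. Since $V_{n-1}^{2/n}\sim2\pi e/n$, we get $P^{2/n}\ge(1-o(1))(1-\varepsilon)^4U^2/r_*^2$. Let $\varepsilon\to0$. Q.E.D.

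**Proof of Theorem 2(c):** Scale so that $d=1$. Suppose that for infinitely many $n$ some constellation has $ES<n+\kappa_n$ at some $\gamma\ge cn$. Since $ES$ is continuous in $\gamma$ and $ES\ge\gamma$, we can increase $\gamma$ until $ES=n+\kappa_n$. Fix this value of $\gamma$.

The mean $\mathbf m=E\mathbf X$ lies in $\Omega$, so $1\le|\mathbf m|^2\le(n+\kappa_n)/\gamma$. Along a subsequence,

$$|\mathbf m|\to\mu\ge1,\qquad n/\gamma\to v,\qquad1\le v\le1/c<\nu(a).$$

(i) *Upper bound on the PEP.* The density of $\mathbf X$ is $p_\xi/P$ on $\Omega$, where $p_\xi$ is the noise density. Hence $\ln P=h(\mathbf X)+E\ln p_\xi(\mathbf X)$, with $h$ the differential entropy. The Gaussian maximum-entropy bound $h(\mathbf X)\le\frac n2\ln(2\pi e\,E|\mathbf X-\mathbf m|^2/n)$ gives

$$\ln P(\gamma)\le\frac n2\ln\frac{n+\kappa_n-\gamma|\mathbf m|^2}{n}-\frac{\kappa_n}2 .$$

Put $A=\sqrt\gamma$. Then $P$ is the standard Gaussian measure of $A\Omega$, and the set $\{(\mathbf x,A):A>0,\ \mathbf x\in A\Omega\}$ is convex. By [11], $\ln P$ is concave in $A$. Its slope at the chosen point is $(n-ES)/A=-\kappa_n/A$. The tangent line gives $\ln P(\gamma')\le\ln P(\gamma)+\kappa_n$ for all $\gamma'>0$. Therefore

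$$\sup_{\gamma'>0}P(\gamma')^{2/n}\le1-\mu^2/v+o(1).$$

If the hypothesis of Lemma 2 holds for a pair $(\rho,w)$ and all large $n$ in the subsequence, comparing the two bounds gives

$$v\ge\mu^2\big(1+U(\rho)^2/w^2\big). \tag{14}$$

(ii) *The case $\mu<a$.* By (2), $|\mathbf m-\mathbf s|\le|\mathbf m|$. We may therefore take $\mathbf p=\mathbf m$ and $w=\rho$, for any $\rho\in(\mu,a]$. By (14) and (9), $v\ge(\mu^2/\rho^2)\,\nu(a)$. Letting $\rho\to\mu$ contradicts $v<\nu(a)$.

(iii) *The case $\mu\ge a$.* Let $\mathbf p$ be the point of the segment from $\mathbf s$ to $\mathbf m$ at distance $\min(a,|\mathbf m-\mathbf s|)$ from $\mathbf s$. Then $|\mathbf p|\le|\mathbf m|+(|\mathbf m|-a)_+$, which tends to $2\mu-a$. So (14) holds with $\rho=a$ and every $w>2\mu-a$, and hence with $w=2\mu-a$. By Hölder's inequality,

$$v\ge\tfrac14(a+w)^2\Big(1+\frac{U(a)^2}{w^2}\Big)\ge\tfrac14\big(a^{2/3}+U(a)^{2/3}\big)^3\ge\nu(a),$$

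again a contradiction. Q.E.D.

**Proof of Lemma 1:** (a) Put $L=2.29$ and

$$\ell(B)=Be^{-2R(B)}=B-\beta(B)^2,\qquad\ell_0(B)=L-\frac{(3L/2-B)_+^2}{2L}.$$

Both functions are nondecreasing, the first by (6). The table below therefore shows that $\ell\ge\ell_0$ on $[2,\infty)$. Its middle column comes from $R(2)=0$ and the upper bound in (7).

| Interval of $B$ | $\ell$ at the left end is at least | $\ell_0$ on the interval is at most |
|---|---|---|
| $[2,\ 2.25]$ | 2 | 1.984 |
| $[2.25,\ 2.6]$ | 2.156 | 2.138 |
| $[2.6,\ 2.95]$ | 2.245 | 2.239 |
| $[2.95,\ 3.2]$ | 2.279 | 2.278 |
| $[3.2,\ 3.25]$ | 2.289 | 2.283 |
| $[3.25,\ \infty)$ | 2.2904 | 2.29 |

It follows that $\beta(B)\le(B-L/2)/\sqrt{2L}$ for $2\le B\le3L/2$, and $\beta(B)\le\sqrt{B-L}$ for $B\ge3L/2$. In both ranges the right side equals

$$\min_{u\ge L/2}\frac{B-L+u}{2\sqrt u}.$$

Taking $u=L-\rho^2$ gives $U(\rho)^2\ge L-\rho^2$ whenever $\rho^2\le L/2$. For $a^2=L/2=1.145$, both terms in (9) are then at least $L$.

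(b) Under the hypothesis, $\beta(B)=(B-2)/\sqrt B$. The derivative in $B$ of $(B-\rho^2)/(2\beta(B))$ has the sign of $B^2-(6-\rho^2)B+2\rho^2$. This quadratic is negative at $B=2$, so the infimum in (8) is attained at its only root $B>2$. At that root,

$$\rho^2=\frac{B(6-B)}{B+2},\qquad U(\rho)=\frac{B^{3/2}}{B+2},\qquad\rho^2+U(\rho)^2=\frac{4B(B+3)}{(B+2)^2}.$$

In particular $U(a_0)=U_0$, and the first term in (9) equals $1/c_0=3.093\ldots$.

For $\rho^2\le a_0^2=1.258\ldots<4/3$, the quadratic is negative at $B=4$, so the root exceeds 4. The function $4B(B+3)/(B+2)^2$ is increasing. Hence the second term in (9) is at least $28/9>1/c_0$. Q.E.D.

**Proof of Theorem 3:** We begin with part (b), with $\gamma=1$ and $d=\sqrt t$.

For $n=1$ we have $\Omega=[x_1,x_2]$ up to reflection, with $x_1\ge d$ and $3d\le x_2\le\infty$. By (3), $P''$ has the sign of $g(x_1)-g(x_2)$, where $g(x)=x(1+x^2)e^{-x^2/2}$. This function increases up to $x_0=(1+\sqrt2)^{1/2}$ and decreases afterwards.

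The function $(1+t)e^{4t}-3(1+9t)$ is convex for $t\ge0$ and negative at 0. Hence

$$g(d)\ge g(3d)\iff t\ge t_1. \tag{15}$$

Let $t\ge t_1$, which forces $3d>x_0$. If $x_1\ge x_0$, then $g(x_1)\ge g(x_2)$ by monotonicity. Otherwise $g(x_1)\ge g(d)\ge g(3d)\ge g(x_2)$.

For $n=2$, the expectation in (3) is $E[S(S-4)]$. The function $S(S-4)$ increases for $S\ge2$, and $S\ge X_1^2\ge t\ge2$. By (12), the expectation is at least a positive multiple of

$$\int_d^{3d}(3d-x)(x^4-4x^2)e^{-x^2/2}dx=(2t^2-3t)e^{-t/2}+9te^{-9t/2}-3d\int_d^{3d}e^{-x^2/2}dx .$$

The last integral is at most $e^{-t/2}/d$. The right side is therefore at least $(2t^2-3t-3)e^{-t/2}$, which is positive for $t\ge2.2$.

(a) Part (b) covers $n\le2$. For $n\ge3$ put $\kappa=\sqrt{2n}$. We must show that $ES\ge n+\kappa$. The conditions supplied by Theorem 2(a) and 2(b) are monotone in $t$, so it suffices to check one of them at $t=\tau_n$.

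For $n=3,4,5,6$, we have $\tau_n\approx4.92,\ 6.19,\ 7.30,\ 8.32$. In each case $\tau_n\ge n+1$ and $n+\kappa-\tau_n<1.2$. Theorem 2(a) gives $ES\ge\tau_n+4/3>n+\kappa$.

For $n\ge7$ put $D(N)=N(2-F(N))$. Termwise differentiation gives

$$D'(N)=\sum_{r\ge1}\frac{2\min(1,r^2/N^2)}{(r+1)(r+2)}\le\frac{2\lfloor N\rfloor}{N^2}+\frac2{\lfloor N\rfloor+2}\le\frac4N .$$

Since $D(5)=3.54<4\ln(5/2)$, we have $D(N)\le4\ln(N/2)$ for all $N\ge5$.

Now take $N=\tau_n-\kappa=(n-\kappa)/2+2\ln n$. Then $N\ge5$. Also $N\ge n/4$, which is clear for $n=7$ and follows from $\kappa\le n/2$ for $n\ge8$. From $\ln y\le2\sqrt y/e$ we get $N\le n/2+0.77\sqrt n\le0.9n$. Thus $x=\sqrt{n/N}$ lies in $[1.05,2]$.

The condition $\tau_nF(N)\ge n+\kappa$ is equivalent to $(1+\kappa/N)D(N)\le4\ln n$. It therefore follows from

$$\frac\kappa N\ln\frac N2\le\ln\frac{2n}N=\ln2+2\ln x .$$

The left side is at most $2x/e$, again by $\ln y\le2\sqrt y/e$. The concave function $\ln2+2\ln x-2x/e$ is positive at $x=1.05$ and at $x=2$, and so in between. Theorem 2(b) applies.

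(c) Apply Theorem 2(c) with $\kappa_n=\sqrt{2n}$, using Lemma 1(a) and $1/2.29<0.437$. Q.E.D.

**Proof of Theorem 5:** (i) *A nonconvex PEP gives a nonconvex BER.* Suppose that $P_{ij}''<0$ at some SNR in a constellation of $M$ points. Take a large $k\ge M$ and use labels of $k$ bits. Give $\mathbf s_i$ the all-zero word, $\mathbf s_j$ the all-one word, and the other points distinct words of weight one. Assign the unused labels to $2^k-M$ new points, far from the old ones and from each other, so that $d$ is unchanged.

As the new points recede, dominated convergence shows that the second derivative of the BER conditioned on $\mathbf s_i$ tends to

$$P_{ij}''+\frac1k\sum_{l\ne i,j}P_{il}'',$$

where the sum runs over the old points. This is negative for large $k$. For $\pi_i$ close enough to 1, the BER itself then has a negative second derivative.

Three equally spaced points on a line give $\Omega=[d,3d]$. With (15) and Theorem 4, this proves $T_1=t_1$.

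(ii) *A concave PEP.* Let $n\ge2$. With the constants in (10), put

$$\mu=\frac{a_0^2+B_0}{4a_0}=1.20\ldots,\qquad\beta_0=\frac{B_0-2}{\sqrt{B_0}} .$$

Let $\{\boldsymbol\theta_l\}$ be an inclusion-maximal set of unit vectors in $\mathbb R^{n-1}$ with pairwise inner products at most $1-2/B_0$. Take the constellation consisting of

$$\mathbf s_i=\mathbf 0,\qquad\mathbf s=(2\mu,\mathbf 0),\qquad\text{and all points }\ \big(2\mu-a_0,\ \sqrt{B_0}\,\boldsymbol\theta_l\big).$$

All its distances are at least 2, so $d\ge1$. All its nonzero points have norm $2\mu$. Hence $\Omega$ is the part with $x_1\ge\mu$ of the cone

$$\big\{(x_1,\mathbf x'):\ a_0x_1\ge\sqrt{B_0}\,\boldsymbol\theta_l^T\mathbf x'\ \text{for all }l\big\}.$$

By maximality, $\max_l\boldsymbol\theta_l^T\mathbf x'\ge(1-2/B_0)|\mathbf x'|$. So $\beta_0|\mathbf x'|\le a_0x_1$ on the cone. Each ray of the cone therefore enters $\Omega$ at a distance $r$ with $r^2\le\mu^2(1+a_0^2/\beta_0^2)$, and never leaves it.

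To evaluate this bound, put $w=2\mu-a_0=U_0\beta_0/a_0$. The cubic equation for $B_0$ is equivalent to $U_0\beta_0^3=a_0^4$, so $w^3=a_0U_0^2$. Hence

$$r^2\le\tfrac14(a_0+w)^2\big(1+U_0^2/w^2\big)=\tfrac14\big(a_0^{2/3}+U_0^{2/3}\big)^3=1/c_0 .$$

Integrating over the directions $\boldsymbol\omega$ of the cone, with normalized surface measure,

$$P=\int\Pr\{\chi_n^2\ge\gamma\,r(\boldsymbol\omega)^2\}\,d\boldsymbol\omega . \tag{16}$$

As used in [4], the $\chi_n^2$ density is strictly increasing on $(0,n-2)$. Thus $P''<0$ for $0<\gamma<c_0(n-2)$. By (i) and $d\ge1$, we get $T_n\ge c_0(n-2)$. Together with Theorem 4, this proves part (a).

(iii) *Part (b).* By Lemma 1(b), Theorem 2(c) and (3), $\limsup T_n/n\le c_0$. Part (a) gives the matching lower bound.

(iv) *Part (c).* This is the volume argument of [12]. Put $\delta_n=\Delta_n^{2/n}$, which lies in $[1/4,1]$ because $\Delta_n\ge2^{-n}$. Fix $0<\varepsilon<1/2$, and let $\gamma_0=(1-2\varepsilon)n\delta_n$ and $\gamma_1=(1-\varepsilon)n\delta_n$.

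Take the centers of a nearly optimal packing of unit balls in a very large cube. Discard at most half of them so that their number $M$ is a power of two. If the cube is large enough, its $\sqrt{2n/\gamma_1}$-neighborhood has volume at most $3MV_n/\Delta_n$. The decision regions are disjoint, so the probability of correct detection for equiprobable symbols satisfies

$$P_c(\gamma_1)\le\Pr\{\chi_n^2\notin[n-n^{2/3},2n]\}+\Big(\frac{\gamma_1}{2\pi}\Big)^{n/2}e^{-(n-n^{2/3})/2}\,\frac{3V_n}{\Delta_n}.$$

Since $V_n\le(2\pi e/n)^{n/2}$, the last term is at most $3(1-\varepsilon)^{n/2}e^{n^{2/3}/2}$. Hence $P_c(\gamma_1)\to0$.

On the other hand, $P_c(2n)\ge1/2$ by Markov's inequality. If $P_c$ were concave on $[\gamma_0,2n]$, we would have $P_c(\gamma_1)\ge(\gamma_1-\gamma_0)/(4n)\ge\varepsilon/16$. So for large $n$ the SER has a negative second derivative at some $\gamma>\gamma_0$.

By (1), the average of the BER over all bit mappings is $M/(2(M-1))$ times the SER. Some mapping therefore has a negative second derivative of the BER at the same point, and $T_n^{\rm eq}\ge\gamma_0$. Q.E.D.

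**Proof of Theorem 6:** By (4) and Jensen's inequality, it suffices that $ES\ge n+\kappa$. In the first region $2t\ge n+1$, so Theorem 2(a) gives $ES\ge t+1\ge n+\kappa$. The second region is covered by Theorem 2(b), and the third by Theorem 2(c) with Lemma 1(a).

For the converse, use (16). The derivative of $\Pr\{\chi_n^2\ge r^2/P_N\}$ in $P_N$ is a positive constant times $x^{n/2+1}e^{-x/2}$, where $x=r^2/P_N$. It is strictly decreasing in $P_N$ while $x<n+2$. Hence $d^2P/dP_N^2<0$ for $1/P_N<c_0(n+2)$. Step (i) of the preceding proof applies equally to derivatives in $P_N$ and transfers this to the BER. Q.E.D.
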